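# Per-Token Entropy Stabilization Solves a Semidefinite Program: High-Entropy Policy Gradient Attains the Goemans–Williamson Ratio on Binary Pairwise Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback control of entropy prolongs progress in reinforcement learning with verifiable rewards, but it is unclear what a long stabilized run computes. We answer this for policies that sample $N$ binary tokens independently, under every verifier whose mean verdict is an even quadratic polynomial. We give each token its own integral controller, acting on high-probability samples as in EntroPIC. After polynomially many one-bit verdicts, the integrators nearly solve the dual of the reward's semidefinite relaxation, and rollout noise performs Gaussian rounding. Time-averaged reward is then nearly the largest possible at the target entropy. On every weighted system of pairwise checks, greedy decoding at a random checkpoint earns at least $0.878$ of the optimum in expectation, up to an arbitrarily small additive error. The underlying Goemans–Williamson constant is optimal for efficient algorithms under the Unique Games Conjecture. With no controller, or one shared controller, accuracy can remain near $1/2$ although the optimum is near $1$. The entropy target must be high. Its distance from the maximum is inverse polynomial for softmax policies with plain PI control, and can be of order $1/\log N$ for directly parametrized policies with a modified integrator.

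## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), progress often stops when entropy runs out (Cui et al., 2025). EntroPIC (Yang et al., 2025) counters this with a proportional-integral (PI) controller that reweights high-probability tokens. In its experiments, accuracy keeps rising while entropy stays fixed. Its theory concerns only the entropy error. The question behind the method remains open: **how good a solution can training reach once entropy is stabilized?**

This question is most interesting when token choices interact, so that policy gradient has bad local optima. We study the simplest such setting. A response consists of $N$ binary choices, sampled independently, and the verifier rewards pairwise consistency. Finding the best response is NP-hard. The learner sees one accept/reject bit per rollout.

We show that stabilization at a high entropy target changes what kind of algorithm policy gradient is. With one integrator per token, the integrators become the dual variables of a semidefinite program (SDP). They push training to the edge of stability, where rollout noise is amplified along the solutions of that program. The policy keeps fluctuating, and its most likely response behaves like a random hyperplane rounding.

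This gives three results, all in the high-entropy regimes specified in Section 4.

1. **An exchange law.** For every even quadratic reward, average accuracy rises with the entropy given up at a rate equal to the SDP value, up to a small error. No sequence of product policies does better (Corollary 4.3).
2. **An optimal worst-case guarantee.** On weighted pairwise checks, greedy decoding attains the Goemans–Williamson ratio in expectation (Corollary 4.4).
3. **A separation.** On one explicit verifier, per-token control gives accuracy near $1$. The same update gives accuracy near $1/2$ without control, and also with a controller for mean entropy (Theorem 5.1).

The proofs treat the sampled, discrete-time algorithm. It injects no noise and builds no model of the verifier.

## 2 Related Work

**Entropy Control.** Feedback toward a target entropy appears in soft actor-critic (Haarnoja et al., 2018) and in RLVR (He et al., 2025; Yang et al., 2025; Li et al., 2026). Stooke et al. (2020) interpret Lagrange multiplier updates as integral control. Cui et al. (2025) fit an empirical law between reward and entropy. We take the actuator from EntroPIC but do not use its convergence theorems.

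**Guarantees for Policy Gradient.** Tabular global convergence results (Agarwal et al., 2021; Labbi et al., 2026) would need one state per prefix here, hence exponentially many states. Caramanis et al. (2023) obtain benign landscapes for combinatorial problems using richer distributions, which need not be efficiently samplable. Rubin and Ringel (2026) relate tabular RLVR to spin models over product measures. For Gaussian random rewards, specialized algorithms attain Parisi-type values (El Alaoui et al., 2021; Jekel et al., 2024). Our guarantees hold for each instance.

**Semidefinite Programs and Noisy Dynamics.** The relaxation and rounding are due to Goemans and Williamson (1995). Our Lyapunov function is the standard log-determinant barrier (Vandenberghe and Boyd, 1996). The closest dynamical precedent is per-spin amplitude feedback in analog Ising machines (Leleu et al., 2019); Vadlamani et al. (2020) interpret such gains as Lagrange multipliers. Javanmard et al. (2016) study the relaxation as a vector spin model. Mandt et al. (2017) model constant-step SGD as a Gaussian process. To our knowledge, no earlier work proves the Goemans–Williamson guarantee for policy gradient.

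## 3 Preliminary

**Policy and Entropy.** A response is $y\in\{\pm1\}^N$. Tokens are independent, with
$$\pi_i(y_i)=\tfrac12(1+m_iy_i),\qquad m_i=\varphi(\theta_i).$$
The *softmax* parametrization has $\varphi=\tanh$. The *direct* parametrization has $\varphi(\theta)=\theta$, with $\theta_i$ clipped to $[-\frac12,\frac12]$ after each update. The greedy response is $\operatorname{sgn}\theta$, with ties broken arbitrarily. The Shannon entropy $\mathcal H_i$ of token $i$ satisfies
$$\tfrac12m_i^2\le\log2-\mathcal H_i\le\tfrac12m_i^2(1+m_i^2).\tag{1}$$

**Verifiers.** The verifier returns $A=1$ for acceptance and $A=-1$ for rejection. This is the advantage of a binary reward with baseline $\frac12$, rescaled. We call the verifier *pairwise* if
$$\mathbb E[A\mid y]=a_0+y^\top Wy$$
for a symmetric $W$ with zero diagonal. Let $\mathrm{Acc}(y)$ be the acceptance probability and $\mathrm{OPT}=\max_y\mathrm{Acc}(y)$. A policy has accuracy $\frac12(1+a_0+m^\top Wm)$.

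A *constraint verifier* is a pairwise verifier of the form
$$\mathrm{Acc}(y)=\sum_c w_c\,\frac{1+\sigma_cy_{i_c}y_{j_c}}2,\qquad w_c\ge0,\quad\sigma_c=\pm1,\quad i_c\ne j_c.$$
Averaging over $y$ gives $\sum_cw_c\le2$. Examples include checking a random constraint of Max-Cut or of not-all-equal 3-SAT. Max-2-SAT is also covered if one extra token designates the value "true". When $\sum_cw_c=1$, we speak of a *parity verifier*.

**The Relaxation.** Define
$$\mathrm{SDP}=\max\{\langle W,C\rangle:\ C\succeq0,\ C_{ii}=1\}\ \ge\ \max_yy^\top Wy.$$
Every diagonal $\Lambda\succeq W$ satisfies $\operatorname{Tr}\Lambda\ge\mathrm{SDP}$.

## 4 Solving the Relaxation via Entropy Control

### 4.1 One Controller per Token

EntroPIC adds $\alpha|A|$ to the advantage of each sampled token whose probability exceeds $\tau$. Averaging this gate over $\tau\in[\frac12,1]$ gives $\omega(p)=(2p-1)_+$. Starting from $\theta_0=0$, we draw one rollout per step and update
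$$\theta_i\leftarrow\theta_i+\eta\,\big[A+\alpha_i|A|\,\omega(\pi_i(y_i))\big]\,\partial_{\theta_i}\log\pi_i(y_i).\tag{2}$$
Each token has error $e_i=\mathcal H_i-\mathcal H_{\rm tar}$ and its own controller:
$$\alpha_i=K_Pe_i+I_i,\qquad I_i\leftarrow I_i+K_Ie_i,\qquad I_i=-4\text{ initially}.\tag{3}$$

One number $s>0$ sets the target and the learning rate:
$$\mathcal H_{\rm tar}=\log2-\tfrac12s^2,\qquad\eta=4s^2/N^2,\qquad K_I=8N^{-66}.$$
Training lasts $N^{28}$ *epochs* of $L=\lceil N^{42}/s^2\rceil$ steps each. No parameter depends on the verifier. We have not optimized the exponents.

Let $\Lambda^\ell=\operatorname{diag}(-I_i/4)$ at the start of epoch $\ell$. Let $C^\ell$ be the matrix $(\Lambda^\ell-W)^{-1}$ rescaled to unit diagonal, or the identity if $\Lambda^\ell-W$ is not positive definite.

### 4.2 What the Stabilized Loop Computes

**Theorem 4.1.** *Use the softmax parametrization and controller (3), with $0\le K_P\le1$ and $s=N^{-16}$. For every $\varepsilon>0$, all $N\ge N_0(\varepsilon)$ and every pairwise verifier, with probability at least $1-1/N$, all but an $\varepsilon$ fraction of epochs $\ell$ satisfy:*

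1. *Each token's average entropy over the epoch is within $\varepsilon s^2$ of $\mathcal H_{\rm tar}$.*
2. *$\Lambda^\ell\succ W$ and $\operatorname{Tr}\Lambda^\ell-\langle W,C^\ell\rangle\le\varepsilon$. Thus $C^\ell$ and $\Lambda^\ell$ solve the relaxation and its dual to accuracy $\varepsilon$.*
3. *The average of $m^\top Wm$ over the epoch is at least $s^2(\mathrm{SDP}-\varepsilon)$.*

*Moreover, for every $\ell$, every step $k$ of epoch $\ell+1$ and all $i,j$,*
$$\Big|\mathbb E[\operatorname{sgn}\theta_{k,i}\operatorname{sgn}\theta_{k,j}]-\tfrac2\pi\,\mathbb E\arcsin C^\ell_{ij}\Big|\le\varepsilon.\tag{4}$$

Appendix A.4 gives the proof. For frozen integrators with $\Lambda\succ W$, rollout noise gives $\theta$ a covariance close to $\frac\eta4(\Lambda-W)^{-1}$. The entropy errors therefore measure the gradient of a log-determinant barrier, and the integrators descend it.

### 4.3 Lowering the Target

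The policy in Theorem 4.1 is extremely close to uniform. With the direct parametrization, the same conclusions hold for policies whose total entropy deficit is of order $N/\log N$.

For this we add a dead zone and a slow release to the integrator. Set $\alpha_i=I_i$, initially $-4$, and hold it fixed during each epoch. At the end of the epoch, use the average error $\bar e_i$ to update
$$I_i\leftarrow I_i+K_IL\cdot\begin{cases}\bar e_i,&\bar e_i<-\nu s^2/2,\\0,&|\bar e_i|\le\nu s^2/2,\\\bar e_i/(10N),&\bar e_i>\nu s^2/2.\end{cases}\tag{5}$$

**Theorem 4.2.** *For every $\varepsilon>0$ there are $\nu,c>0$ and $N_0$ with the following property. With the direct parametrization and controller (5), all conclusions of Theorem 4.1 hold for every $N\ge N_0$, every pairwise verifier and every $s\in[N^{-16},\,c/\sqrt{\log N}]$.*

Appendix A.5 gives the proof.

### 4.4 Reward and Accuracy

**Corollary 4.3 (Exchange law).** *For a pairwise verifier, put*
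$$R^*=\tfrac12(1+a_0)+(\log2-\mathcal H_{\rm tar})\cdot\mathrm{SDP}.$$
*Any finite sequence of product policies in which each token has average entropy at least $\mathcal H_{\rm tar}$ has average accuracy at most $R^*$. In either theorem, an epoch satisfying 1–3 has average accuracy at least $R^*-\varepsilon(\log2-\mathcal H_{\rm tar})$.*

For a single fixed policy, the upper bound has $\max_yy^\top Wy$ in place of $\mathrm{SDP}$. For three inequality checks on a triangle, these values are $\frac13$ and $\frac12$. On that verifier, the run outperforms every fixed policy that meets the entropy targets, so the fluctuations are essential.

Let $c_{\rm GW}=\min_{0<t\le\pi}\frac{2t}{\pi(1-\cos t)}=0.8785\ldots$

**Corollary 4.4 (Greedy accuracy).** *Fix $\varepsilon>0$, and run either algorithm with a sufficiently small tolerance and sufficiently large $N$. Let $k$ be a uniformly random training step. For every constraint verifier,*
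$$\mathbb E\,\mathrm{Acc}(\operatorname{sgn}\theta_k)\ge c_{\rm GW}\,\mathrm{OPT}-\varepsilon.$$
*For a parity verifier with $\mathrm{OPT}\ge1-\gamma$, this expectation is also at least $1-\sqrt\gamma-\varepsilon$.*

Both corollaries are proved in Appendix A.6. Under the Unique Games Conjecture, approximating Max-Cut with any constant ratio above $c_{\rm GW}$ is NP-hard (Khot et al., 2007; Mossel et al., 2010). If also $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method improves the constant in Corollary 4.4. This holds for every architecture and controller, even with full knowledge of the verifier.

## 5 Comparison with No Control and Shared Control

The *shared controller* is (3) with each $e_i$ replaced by the mean error over all tokens. This is the sensor used by EntroPIC.

**Theorem 5.1.** *For every $\gamma\in(0,\frac14)$ there is a parity verifier with $\mathrm{OPT}\ge1-\gamma$ on a fixed number of tokens, padded to length $N$ with unchecked tokens, on which the softmax update (2) behaves as follows.*

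1. *With $\alpha\equiv0$, with probability tending to one as $\eta\to0$, greedy accuracy is at most $\frac12+\gamma$ at every step $k\ge\eta^{-1}\log^2(1/\eta)$.*
2. *With the shared controller and the parameters of Theorem 4.1, expected greedy accuracy at a random step is at most $\frac12+\gamma+o(1)$ as $N\to\infty$.*
3. *With per-token controllers and the same parameters, it is at least $1-\sqrt\gamma-o(1)$.*

Appendix A.7 gives the proof. The instance contains a decoy check of small weight that is learned fastest. Uncontrolled training commits to it, and the shared controller spends its entropy budget on it. Per-token controllers hold the decoy tokens back while the other tokens learn.

## 6 Conclusion

For binary product policies at high entropy, per-token stabilization turns sampled policy gradient into a solver for the semidefinite relaxation of any even quadratic reward. Integral action finds the dual solution, and rollout noise supplies the rounding. On weighted pairwise checks, this gives the best worst-case ratio that an efficient method is believed able to achieve.

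**Limitations:** The policy is tabular and its tokens are independent. Autoregressive networks, larger vocabularies and higher-degree rewards are not covered. The targets are much higher than those used for language models, and the running time is a very large polynomial. Entropy is regulated on average over an epoch, not at each step. The integrators start at a stabilizing value, and the proportional term has a negligible effect. We report no experiments.

## A Proof

Throughout, $N$ is large, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Implied constants are absolute until Appendix A.7.

### A.1 Rescaling the Update

Flipping $y_i$ changes $\mathbb E[A\mid y]$ by $4|(Wy)_i|\le2$. Hence $\sum_j|W_{ij}|\le\frac12$ and $\|W\|\le\frac12$.

The multilinear function $q(x)=x^\top Wx$ varies by at most $2$ on $[-1,1]^N$. Since $x^\top Wx'=q(\frac{x+x'}2)-q(\frac{x-x'}2)$, we have $|Wx|_1\le2|x|_\infty$. Grothendieck's inequality, whose constant is below $2$ (Krivine, 1977), then gives for arbitrary vectors $v_i,v'_j$
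$$\Big|\sum_{ij}W_{ij}\langle v_i,v'_j\rangle\Big|\le4\max_i|v_i|\max_j|v'_j|.\tag{6}$$
In particular, $0\le\mathrm{SDP}\le4$.

Write (2) as $\theta\leftarrow\theta+\eta g$. The scores $\psi_i=\varphi'(\theta_i)y_i/(1+m_iy_i)$ are independent and centered, with variance $1+O(\theta_i^2)$. Since $\omega(\pi_i(y_i))=(m_iy_i)_+$,
$$\mathbb Eg_i=\varphi'(\theta_i)\big[2(Wm)_i+\tfrac12\alpha_im_i\big].$$

Suppose $(1+|\alpha|_\infty)|\theta|_\infty\le\frac12$. Because $A^2=1$, the vector $A\psi$ has the same second moments as $\psi$. Its mean has norm at most $4|m|_\infty$. The rest of $g$ has independent coordinates bounded by $|\alpha_im_i|$. So $\xi=g-\mathbb Eg$ satisfies, for an absolute $c_0\ge1$,
$$|\xi|\le6\sqrt N,\qquad\|\operatorname{Cov}\xi-\mathrm{Id}\|\le c_0(1+|\alpha|_\infty)|\theta|_\infty.\tag{7}$$

Put
$$z=\theta/s,\quad\lambda_i=-I_i/4,\quad T=N^{-2},\quad h=2\eta,\quad\kappa=K_Is^2L/8=(1+o(1))N^{-24}.$$
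For any reference matrix $M$, while clipping is inactive, the update reads
$$z_{k+1}=(\mathrm{Id}-hM)z_k+\sqrt{2hT}\,\xi_k+hb_k,\tag{8}$$
where
$$b=Mz+\operatorname{diag}(\varphi'(\theta))\big(W+\tfrac14\operatorname{diag}\alpha\big)m/s.$$

Let $u_i=2(\log2-\mathcal H_i)/s^2$. By (1), $|u_i-z_i^2|\le\theta_i^2z_i^2$. Over one epoch, controller (3) changes $\lambda$ by $\kappa P(\bar u-\mathbf1)$, where $\bar u$ is the epoch average. Here $P=\mathrm{Id}$ for per-token control and $P=\mathbf1\mathbf1^\top/N$ for shared control.

### A.2 The System with Frozen Integrators

**Lemma A.1.** *Let $N^{-13}\le\delta\le10^{-2}$. Let $M$ be deterministic and symmetric with spectrum in $[N^{-4},4N]$. Put $X=TM^{-1}$ and $\bar x=\max(1,\max_iX_{ii})$. Assume*
$$\bar x\le3N,\quad h\le1,\quad h\|M\|\le\delta^2/N^2,\quad hL\ge N^{40},\quad L\le N^{75}.$$
*Suppose (8) holds for $0\le k<2L$, with $|z_0|\le N^2$ and $|b_k|\le N^{-20}$. Suppose the $\xi_k$ are martingale differences with $|\xi_k|\le6\sqrt N$ and conditional covariance within $\delta$ of $\mathrm{Id}$. Let $J=[L,2L)$; if $z_0=0$, also allow $J=[0,L)$.*

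*With probability at least $1-N^{-100}$:*

*(a) $|z_k|_\infty\le41\sqrt{\bar x\log N}$ for all $k\in J$.*

*(b) $S=L^{-1}\sum_{k\in J}z_kz_k^\top$ satisfies $\pm(S-X)\preceq3\delta X+N^{-12}\mathrm{Id}$.*

*In addition, for $L\le k<2L$:*

*(c) $\mathbb E[\operatorname{sgn}z_{k,i}\operatorname{sgn}z_{k,j}]=\frac2\pi\arcsin\big(X_{ij}/\sqrt{X_{ii}X_{jj}}\big)+O(\delta^{1/4})$.*

*Proof.* Let $Q=\mathrm{Id}-hM$ and $w_k=\sqrt{2hT}\sum_{t<k}Q^{k-1-t}\xi_t$. Since $\|Q\|\le1-hN^{-4}$, we have $|z_k-w_k|\le2N^{-16}$ on $J$. The matrix
$$\hat X=2hT\sum_{t\ge0}Q^{2t}=X(\mathrm{Id}-hM/2)^{-1}$$
lies between $X$ and $(1+\delta)X$. Also $X_{ii}\ge T/\|M\|$.

(a) Fix $k$ and $i$. The sum $w_{k,i}/\sqrt{X_{ii}}$ has increments at most $b=9\delta/\sqrt N$ and predictable variance at most $v=2$. Freedman's inequality bounds its tail at $t$ by $2\exp(-t^2/(2v+2bt))$. Take $t=40\sqrt{\log N}$ and a union bound over $i$ and $k\le2L$. This proves (a) and gives $|w_k|\le N^{3/2}$, with failure probability below $N^{-200}$.

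(b) Let $\Gamma_k$ be the conditional covariance of $\xi_k$. Then
$$w_{k+1}w_{k+1}^\top=Qw_kw_k^\top Q+2hT\,\Gamma_k+Y_k,$$
where $Y_k$ is a martingale difference. When $|w_k|\le N^{3/2}$, we have $\|Y_k\|=O(N\sqrt h)$. Apply Azuma's inequality entrywise to $Y_k\mathbf1\{|w_k|\le N^{3/2}\}$. Its average over $J$ has norm at most $N^3\sqrt{h/L}$, except with probability $e^{-N}$.

Let $S_w$ and $\bar\Gamma$ be the averages of $w_kw_k^\top$ and $\Gamma_k$ over $J$. Averaging the identity gives
$$S_w=QS_wQ+2hT\,\bar\Gamma+E,\qquad\|E\|\le N^3\sqrt{h/L}+N^3/L.$$
Hence $S_w=\sum_{t\ge0}Q^t(2hT\bar\Gamma+E)Q^t$. The $\bar\Gamma$ term lies between $(1-\delta)\hat X$ and $(1+\delta)\hat X$. The $E$ term has norm at most $N^4\|E\|/h\le2N^{-13}$. Finally, $\|S-S_w\|=O(N^{-14})$.

(c) Write
$$\big(w_{k,i}/\sqrt{X_{ii}},\ w_{k,j}/\sqrt{X_{jj}}\big)=\sum_{t<k}B_t\xi_t$$
with deterministic $2\times N$ matrices $B_t$. They satisfy $\|B_t\|_F\le2\delta/N$ and $\sum_t\|B_t\|_F^2\le4$. Moreover, $\sum_tB_tB_t^\top$ is within $O(\delta)$ of the correlation matrix of $X$ on $\{i,j\}$.

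Replace the $\xi_t$ by independent standard Gaussian vectors, starting with the last. For a smooth $f$, Taylor's formula shows that replacement $t$ changes the expectation of $f$ by
$$O\big(\delta\|B_t\|_F^2\,(\|\nabla^2f\|_\infty+\|\nabla^3f\|_\infty)\big).$$
Correcting the Gaussian covariance costs $O(\delta\|\nabla^2f\|_\infty)$. Passing from $w_k$ to $z_k$ costs $O(\delta\|\nabla f\|_\infty)$.

Bound $\operatorname{sgn}x\operatorname{sgn}x'$ above and below by smooth functions that agree with it when $|x|,|x'|\ge\delta^{1/4}$. Their first three derivatives can be taken to be $O(\delta^{-3/4})$. The excluded strips have Gaussian measure $O(\delta^{1/4})$. For standard Gaussians with correlation $\rho$, the sign product has mean $\frac2\pi\arcsin\rho$. This proves (c). ∎

### A.3 Closing the Loop

On the set where $M(\lambda)=\operatorname{diag}\lambda-W\succ0$, define
$$X(\lambda)=TM(\lambda)^{-1},\qquad\Psi(\lambda)=\sum_i\lambda_i-T\log\det M(\lambda),\qquad d(\lambda)=P\operatorname{diag}X(\lambda)-\mathbf1.$$
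On this set $\lambda_i=M_{ii}>0$, and $\Psi\ge(1-T)\sum_i\lambda_i>0$. With $\circ$ denoting the entrywise product,
$$\nabla\Psi=\mathbf1-\operatorname{diag}X,\qquad\nabla^2\Psi=(X\circ X)/T\succeq0.$$
A superscript $\ell$ denotes the value at the start of epoch $\ell$. Initially $\lambda^0=\mathbf1$, $X^0\preceq2T\,\mathrm{Id}$, $|d^0|\le\sqrt N$ and $\Psi^0\le N+1$.

We treat two settings.

- **Softmax.** Take $\delta=N^{-13}$ and $B=N$. Let $\mathcal R=\{\lambda:M\succ0,\ \Psi\le N+2,\ |d|\le2\sqrt N\}$.
- **Direct.** Take a small constant $\delta$, and set $\nu=26\delta$, $c=\delta/(648c_0)$ and $B=72\sqrt{\log N}$. Let $\mathcal R=\{\lambda:M\succ0,\ X_{ii}\le3,\ \lambda_i\le2\text{ for all }i\}$.

In both settings $\lambda^0\in\mathcal R$. On $\mathcal R$ we have $\operatorname{Tr}X\le3N$, and the spectrum of $M$ lies in $[N^{-3}/3,\,2N]$. Within $\ell_\infty$ distance $N^{-4}$ of $\mathcal R$, it follows that
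$$M\succ0,\qquad\|X\|\le6N,\qquad\|\nabla^2\Psi\|\le36N^4.\tag{9}$$

Let $k_*$ be the first step at which $|z_k|_\infty>B$ or an epoch starts with $\lambda\notin\mathcal R$.

**Lemma A.2.** *With probability at least $1-N^{-70}$, the bound $|z_k|_\infty\le B$ holds at every training step $k\le k_*$, and every epoch $\ell$ completed by time $k_*$ satisfies*
$$\pm(S^\ell-X^\ell)\preceq3\delta X^\ell+2N^{-12}\mathrm{Id},\qquad|\bar u^\ell_i-X^\ell_{ii}|\le4\delta X^\ell_{ii}+3N^{-12}.\tag{10}$$
*Here $S^\ell$ and $\bar u^\ell$ are the averages of $zz^\top$ and $u$ over epoch $\ell$.*

*Proof.* Condition on the past at the start of an epoch $\ell$ that begins before $k_*$. Use (8) on epochs $\ell$ and $\ell+1$, with $M=M^\ell$. Before $k_*$, we have $|\lambda-\lambda^\ell|_\infty=O(\kappa B^2)=O(N^{-22})$. This contributes $O(N^{-20.5})$ to $|b_k|$.

In the direct setting, $b_k$ has no other term. There $|\alpha|_\infty\le8$ and $|\theta|_\infty\le\delta/(9c_0)$, so clipping is inactive. Also $\|M\|\le\frac52$.

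In the softmax setting, $|\theta|_\infty\le N^{-15}$ and $|\alpha|_\infty\le9N$. The proportional term and the nonlinearity of $\tanh$ contribute $O(N^{-27})$ to $|b_k|$.

By (7), the hypotheses of Lemma A.1 therefore hold before $k_*$ in both settings. From $k_*$ onward, continue with $b_k=0$ and independent sign vectors $\xi_k$. This auxiliary process agrees with $z$ through step $k_*$.

Apply Lemma A.1 to it on epoch $\ell+1$, and also on epoch $0$ when $\ell=0$. A union bound over epochs and part (a) give the bound on $z$. Part (b) gives (10), because $\|X^{\ell+1}-X^\ell\|=O(N^{-18})$ by the resolvent identity and $|u_i-z_i^2|\le\delta^2z_i^2$. ∎

### A.4 Proof of Theorem 4.1

Work on the event of Lemma A.2. The first two steps allow either choice of $P$.

**The integrators stay in $\mathcal R$.** For an epoch completed by time $k_*$, (10) gives
$$\lambda^{\ell+1}=\lambda^\ell+\kappa(d^\ell+r^\ell),\qquad|r^\ell|\le N^{-11},$$
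with $d^\ell$ and $r^\ell$ in the range of $P$. By (9),
$$d^{\ell+1}=d^\ell-\kappa H(d^\ell+r^\ell)$$
for a symmetric $H$ with $0\preceq H\preceq36N^4\,\mathrm{Id}$. Hence
$$|d^{\ell+1}|\le|d^\ell|+36\kappa N^{-7}.$$
Taylor's formula gives
$$\Psi^{\ell+1}\le\Psi^\ell-\kappa\langle d^\ell,d^\ell+r^\ell\rangle+18N^4\kappa^2|d^\ell+r^\ell|^2\le\Psi^\ell-\tfrac\kappa2|d^\ell|^2+\kappa N^{-22}.$$
The sum of $\kappa$ over all epochs is $(1+o(1))N^4$. Thus $|d^\ell|\le\sqrt N+o(1)$ and $\Psi^\ell\le N+1+o(1)$. So $\lambda$ never leaves $\mathcal R$, and $k_*$ does not occur during training.

The auxiliary processes therefore equal the true process except with probability $N^{-70}$. Lemma A.1(c) now gives (4).

**Most epochs are balanced.** Summing the inequality for $\Psi$ gives $\sum_\ell\kappa|d^\ell|^2\le3N$. Hence
$$|d^\ell|\le1/N\quad\text{for all but an }O(1/N)\text{ fraction of epochs}.\tag{11}$$

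**Balanced epochs satisfy 1–3.** Let $P=\mathrm{Id}$. Suppose $\max_i|X_{ii}-1|\le\rho$, where $\max(\delta,1/N)\le\rho\le\frac12$, and drop the superscript $\ell$.

By (10), $|\bar u_i-1|=O(\rho)$. So each average entropy is within $O(\rho s^2)$ of its target.

Since $\langle M,X\rangle=NT=1/N$,
$$\langle W,X\rangle=\langle\Lambda,X\rangle-1/N\ge(1-\rho)\operatorname{Tr}\Lambda-1/N.$$
Normalizing Gram vectors of $X$ moves each by $O(\rho)$. By (6), $\langle W,C\rangle=\langle W,X\rangle+O(\rho)$. Since $\langle W,C\rangle\le4$, we get $\operatorname{Tr}\Lambda=O(1)$ and then $\operatorname{Tr}\Lambda-\langle W,C\rangle=O(\rho)$.

By (10), $\langle M,S\rangle\le3/N$ and $S_{ii}\ge1-O(\rho)$. Therefore
$$\langle W,S\rangle=\langle\Lambda,S\rangle-\langle M,S\rangle\ge\mathrm{SDP}-O(\rho).$$
Finally, $m^\top Wm=s^2z^\top Wz+O(|\theta|_\infty^4)$, and the error is $o(s^2)$. Taking $\rho=1/N$ completes the proof. ∎

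### A.5 Proof of Theorem 4.2

Work on the event of Lemma A.2, and consider an epoch completed by time $k_*$. By (10), $|\bar u_i-X_{ii}|\le13\delta=\nu/2$.

Let $\Delta_i$ be the change in $\lambda_i$ under (5). Then $-\kappa/(10N)\le\Delta_i\le3\kappa$. If $\Delta_i\ne0$, then $X_{ii}-1$ has the sign of $\Delta_i$, and
$$|X_{ii}-1|\ge\nu/2,\qquad|\Delta_i|\ge\kappa\nu/(10N).\tag{12}$$

**The integrators stay in $\mathcal R$.** By (9), the new $M$ is positive definite. The resolvent identity shows that the new matrix $X'$ satisfies
$$X'_{ii}=X_{ii}-T^{-1}\sum_jX_{ij}^2\Delta_j+O(N^7\kappa^2).$$
If $X_{ii}\le2$, the change is $o(1)$, so $X'_{ii}\le3$.

If $X_{ii}>2$, then $\Delta_i\ge\kappa/2$. Using $X_{ij}^2\le3X_{ii}$ for the other terms,
$$\sum_jX_{ij}^2\Delta_j\ge\kappa X_{ii}\big(\tfrac12X_{ii}-\tfrac3{10}\big)\ge\kappa.$$
So $X'_{ii}\le X_{ii}\le3$ in this case too.

A coordinate $\lambda_i$ increases only if $X_{ii}\ge1$. In that case
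$$\lambda_i\le\lambda_iX_{ii}=T+(WX)_{ii}\le T+\tfrac32,$$
so its new value is below $2$. Thus $k_*$ does not occur, and (4) holds with error $O(\delta^{1/4})$.

**Most epochs are balanced.** By (9) and (12), an epoch with $\Delta\ne0$ lowers $\Psi$ by at least
$$\frac{\kappa\nu^2}{20N}-O(N^5\kappa^2)\ge\frac{\kappa\nu^2}{30N}.$$
Since $0<\Psi\le N+1$, these epochs form an $O(\nu^{-2}N^{-2})$ fraction of the run. In every other epoch, $|X_{ii}-1|\le39\delta$ for all $i$.

The last step of Appendix A.4 applies with $\rho=39\delta$, now with $m=sz$ exactly. Choose $\delta$ small in terms of $\varepsilon$. ∎

### A.6 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** By (1), the average of $mm^\top/s^2$ over the sequence is positive semidefinite with diagonal at most one. Raising its diagonal to one does not change its inner product with $W$. Hence the average of $m^\top Wm$ is at most $s^2\,\mathrm{SDP}$. The lower bound is conclusion 3 of the theorems.

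For a single policy, $|m|_\infty\le s$. Multilinearity then gives $m^\top Wm\le s^2\max_yy^\top Wy$, as stated after the corollary. ∎

**Corollary 4.4.** Let $\varepsilon'$ be the tolerance used in the theorem. For a check $c$, put $t_c=\arccos(-\sigma_cC^\ell_{i_cj_c})$. By (4), the greedy response at any step of epoch $\ell+1$ passes this check with probability $\mathbb E\,t_c/\pi+O(\varepsilon')$.

Whenever conclusion 2 holds for epoch $\ell$,
$$\sum_cw_c\frac{t_c}\pi\ge c_{\rm GW}\sum_cw_c\frac{1-\cos t_c}2=c_{\rm GW}\frac{1+a_0+\langle W,C^\ell\rangle}2\ge c_{\rm GW}(\mathrm{OPT}-\varepsilon').$$
For a random epoch, conclusion 2 fails with probability at most $\varepsilon'+1/N$. Averaging proves the first claim.

For a parity verifier, use $1-t/\pi\le\sqrt{(1+\cos t)/2}$ and Jensen's inequality. Under conclusion 2, these give $\sum_cw_c(1-t_c/\pi)\le\sqrt{\gamma+\varepsilon'}$. Average as before. ∎

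### A.7 Proof of Theorem 5.1

Constants may now depend on $\gamma$. Part 3 follows from Corollary 4.4.

**The verifier.** Take tokens $1$ and $2$, and two sets $U,V$ of $R=\lceil\gamma^{-2}\rceil$ tokens each.

- The check $y_1\ne y_2$ has weight $\gamma$.
- For $j\in U$, the check $y_j=y_1$ has weight $\frac{(1-\gamma)(1+\gamma)}{4R}$, and $y_j=y_2$ has weight $\frac{(1-\gamma)^2}{4R}$.
- For $j\in V$, the roles of tokens $1$ and $2$ are exchanged.

The all-ones response has accuracy $1-\gamma$. The response $y^\dagger=(1,-1,\mathbf1_U,-\mathbf1_V)$ has accuracy $\gamma+\frac{1-\gamma^2}2\le\frac12+\gamma$.

The plane $\mathcal S=\{(x,-x,x'\mathbf1_U,-x'\mathbf1_V)\}$ is invariant under $W$, which acts on it by
$$(x,x')\mapsto\Big(\tfrac\gamma2x+\tfrac{\gamma(1-\gamma)}4x',\ \tfrac{\gamma(1-\gamma)}{4R}x\Big).\tag{13}$$
In particular, $y_i^\dagger(Wy^\dagger)_i>0$ for every checked token.

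The top eigenvalue of $W$ on $\mathcal S$ is at least $\gamma/2$. On $\mathcal S^\perp$, the first two coordinates agree, so the check between them contributes a nonpositive term. The remaining entries have operator norm at most $1/(4\sqrt R)\le\gamma/4$. Thus $W$ has a simple top eigenvalue with gap at least $\gamma/4$. Its unit eigenvector $v\in\mathcal S$ has the signs of $y^\dagger$.

**Shared controller.** By Appendix A.4, both (4) and (11) hold. In the epochs covered by (11), $X=T(\lambda\,\mathrm{Id}-W)^{-1}\succ0$ for a scalar $\lambda$, and $\operatorname{Tr}X\ge N/2$. By the spectral gap, every eigenvalue of $X$ except the one along $v$ is $O(T)$. Hence $C_{ij}=y_i^\dagger y_j^\dagger+o(1)$ on checked tokens, and (4) gives part 2.

**No controller.** Unchecked tokens do not affect the others, so we omit them. The mean update is $\eta f(\theta)$, where $f_i=2(1-m_i^2)(Wm)_i$. Near zero,
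$$f(\theta)=2W\theta+O(|\theta|^3),\qquad\nabla f(\theta)=2W+O(|\theta|^2).$$
Let $\mu$ be the top eigenvalue of $2W$, and let $\mathcal T_D=\{\theta:y_i^\dagger\theta_i>D\text{ for all }i\}$.

*Step 1: the trap.* For a large constant $D_0$, we have $y_i^\dagger(Wm)_i\ge c_1>0$ on $\mathcal T_{D_0}$. Since $\mathbb Eg_i^2=1-m_i^2$, for small $\eta$ we have on this set
$$\mathbb Ee^{-\eta y_i^\dagger g_i}\le1-(2c_1\eta-\eta^2)(1-m_i^2)\le1.$$
So $\sum_ie^{-y_i^\dagger\theta_i}$ is a supermartingale until it exits. A run that enters $\mathcal T_D$ later leaves $\mathcal T_{D_0}$ with probability at most $(2R+2)e^{D_0-D}$. By sign symmetry, it suffices to show that for each fixed $D$, the run enters $\pm\mathcal T_D$ within $O(\eta^{-1}\log(1/\eta))$ steps with probability tending to one.

*Step 2: leaving the origin.* Put
$$a_k=\sqrt\eta\,(1+\eta\mu)^k,\qquad w_k=\eta\sum_{t<k}(\mathrm{Id}+2\eta W)^{k-1-t}\xi_t.$$
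The martingale $Z_k=\sqrt\eta\sum_{t<k}(1+\eta\mu)^{-t-1}\xi_t$ is bounded in $L^2$, uniformly in $\eta$. In each eigendirection, $w_k/a_k$ is a sum of increments of $Z$ with monotone weights in $[0,1]$. Summation by parts and Doob's inequality show that $\sup_k|w_k|/a_k$ is tight.

Fix a small $r>0$, and let $k_r$ be the first index with $a_k\ge r$. Then $k_r=O(\eta^{-1}\log(1/\eta))$. By the spectral gap, the components of $w_{k_r}/a_{k_r}$ orthogonal to $v$ tend to zero in $L^2$.

Let $G_\eta$ be the component along $v$. While $\eta k$ is bounded, $\theta_k\to0$ and the conditional covariance of $\xi_k$ tends to $\mathrm{Id}$. Later increments of $Z$ have total variance exponentially small in $\eta k$. The martingale central limit theorem therefore gives $G_\eta\Rightarrow\mathcal N(0,1/(2\mu))$.

Choose a large constant $D_1$. With probability as close to one as desired, $|w_k|\le D_1a_k$ for all $k$, and $|G_\eta|\ge1/D_1$. For small $r$, variation of constants and induction give $|\theta_k-w_k|=O((D_1a_k)^3)$ for $k\le k_r$. Thus, with constants depending on $D_1$,
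$$\theta_{k_r}=rG_\eta v+O(r^3)+o_{\mathbb P}(1).$$

*Step 3: reaching the trap.* Assume $G_\eta>0$. Compare the flows $\dot\theta=f(\theta)$ started from $\theta_{k_r}$ and from $rG_\eta v$. Run both until $rG_\eta e^{\mu t}$ equals a fixed small $r_0$. Both have norm $O(re^{\mu t})$ during this time. By the bound on $\nabla f$, their distance grows by a factor $O(1/r)$, and so ends at $O(r^2)+o_{\mathbb P}(1)$.

The second flow stays in $\mathcal S$ and ends at $r_0v+O(r_0^3)$. This point lies in a fixed compact subset of the quadrant $x,x'>0$. By (13), both coordinates increase to infinity in that quadrant. By continuity, a neighborhood of the compact set flows into $\mathcal T_{D+1}$ in bounded time.

For small enough $r$, the first flow therefore enters $\mathcal T_{D+1}$ within a time bounded independently of $\eta$. Over bounded times, the sampled iterates converge to the flow in probability, by Doob's and Grönwall's inequalities. So they enter $\mathcal T_D$, which proves part 1. ∎
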